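# Numerical Methods for Asymptotically Minimax Estimation of a Function and Its Derivatives under Positivity and Order Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators that are asymptotically minimax over Besov classes often violate positivity or other known bounds. Dechevsky, MacGibbon and Penev showed that two univariate estimators keep their $L_\pi$ rates after truncation, smoothing and numerical integration. We replace that procedure by a multilevel one, which applies to an arbitrary estimator, in any dimension, and to variable bounds of any regularity that are separated by a smooth function. Its output is infinitely differentiable and obeys the bounds. Besides keeping the rates in Lebesgue norms, it acquires the minimax rates for derivatives: an input that is rate-optimal in $L_2$ and in $L_m$, $m=\pi(1+2\sigma/d)$, gives an output that is rate-optimal in $W^\sigma_\pi$, even if the input is discontinuous. A logarithmic factor is lost only for $\sigma>0$ on the boundary between the regular and sparse zones. The procedure depends neither on the Besov class nor on the loss, and it needs $O(N)$ values of the input, where $N$ is the sample size. The exponent $m$, the discretization term and the logarithmic factor in the underlying inequality are all sharp.

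## 0 Introduction

A density or regression function $h$ may be much smoother in some places than in others, and Besov classes are the usual model for this. Minimax rates over these classes are attained by wavelet thresholding ([DJKP], [DJ]) and by kernel estimators with locally chosen bandwidth ([LMS]). Often one also knows that $h\ge0$, or that $v\le h\le w$, and such an estimator $\hat h$ need not respect these bounds. Truncation, as in [GHU], restores the bounds but destroys smoothness. Dechevsky and MacGibbon therefore smooth the truncated estimator by convolution; see [DM1] for constant bounds and [DM2] for variable ones. Dechevsky, MacGibbon and Penev [DMP] replace the convolution by a quadrature formula. For $d=1$ and the estimators of [DJ] and [LMS], they prove that the $L_\pi$ rates survive if the mesh is fine enough.

We strengthen the main theorems of [DMP] in three respects.

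1. The loss may be a Sobolev norm $W^\sigma_\pi$ of integer or fractional order. One output serves all these losses, and only Lebesgue norms of the input error enter the hypotheses. The construction of [DMP] lacks this property (Example 4.1).
2. The input and the dimension are arbitrary, and the bounds may be variable and discontinuous.
3. In the range of [DMP], the number of nodes is of order at most $\min\{N,1/\varepsilon_N\}$, where $\varepsilon_N$ is the bandwidth prescribed there for unknown smoothness. No finer mesh is needed.

If the Besov ball is known, one can get a constrained estimator with good derivatives by projecting onto it. If $\hat h$ is already accurate in one given Sobolev norm, one can project onto the constraint set in that norm. Both are infinite-dimensional optimization problems, whose solutions depend on the ball or on the loss. Yatracos [Y] bounds the error in the derivatives of a smooth estimate by the error of the estimate itself. Simultaneous optimality for derivatives is known for particular unconstrained estimators; see [DJKP], [DJ], [E], [L], [LL]. We know of no earlier procedure that enforces the bounds and produces optimal derivatives from an arbitrary input without knowledge of the class.

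Several ingredients are borrowed. Differences of least-squares polynomials on dyadic cubes are thresholded in [DNPPS], without constraints. Positive local fits are joined by a partition of unity in [DRP]. Our local correction resembles the scaling limiter of [ZS], and our convex updating resembles the stagewise aggregation of [BS]. Rank-dependent thresholds are of the kind studied in [ABDJ], and our use of the maximal function follows Hedberg's method [H]. The main new step is Lemma 6.3, which controls all derivatives after any number of convex updates.

Section 1 collects notation, and Section 2 defines the estimator. The main results are stated in Section 3 and applied in Section 4. Section 5 concerns computation. All proofs are in Section 6, and Section 7 contains final remarks.

## 1 Preliminaries

*Cubes.* Let $I=[0,1]^d$ and $\|\cdot\|_\pi=\|\cdot\|_{L_\pi(I)}$. Let $N\ge3$, fix $r\in\mathbb N$, and let $\mathcal P$ be the polynomials of total degree less than $r$. The closed dyadic subcubes of $I$ of side $2^{-j}$ form the family $\mathcal D_j$. For $Q\in\mathcal D_j$, $x_Q$ is its centre and $Q^*$ is the union of the cubes of $\mathcal D_j$ that meet $Q$. Distances are taken in the maximum norm. We write
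$$|u|_j(x)=\max_{|\alpha|\le r}2^{-j|\alpha|}|D^\alpha u(x)|.$$

*Partition of unity.* Fix $0\le\Phi\in C^\infty(\mathbb R^d)$, supported in $[-1,1]^d$ and positive on $[-\frac12,\frac12]^d$. On $I$ put
$$\varphi_Q(x)=\Phi(2^j(x-x_Q))\Big/\sum_{Q'\in\mathcal D_j}\Phi(2^j(x-x_{Q'})),\qquad Q\in\mathcal D_j.$$
Then $|\varphi_Q|_j\le C$, and the support of $\varphi_Q$ lies in the interior of $Q^*$ relative to $I$.

*Bounds.* The known functions $v,w:I\to[-\infty,\infty]$ are subject only to
$$v\le z-\nu,\qquad z+\nu\le w \tag{1.1}$$
for some constants $z$ and $\nu>0$. Positivity is the case $v=0$, $w=\infty$, $z=\nu>0$. A function $z\in C^\infty(I)$ reduces to a constant by subtraction.

*Spaces.* With $\omega_r$ the integral modulus of smoothness on $I$, let
$$\|h\|_{B^s_{pq}}=\|h\|_p+\big\|(2^{js}\omega_r(h;2^{-j})_p)_{j\ge0}\big\|_{\ell_q},$$
$$\mathcal B=\mathcal B^s_{pq}(L)=\{h\in C(I):\ v\le h\le w,\ \|h\|_{B^s_{pq}}\le L\}.$$
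The space $W^\sigma_\pi$ is the Sobolev space for integer $\sigma\ge0$, and $B^\sigma_{\pi\pi}$ otherwise.

*Parameters.* Put
$$\beta=1+\frac{2\sigma}d,\qquad m=\beta\pi,\qquad m^*=p\Big(1+\frac{2s}d\Big),\qquad \gamma=s-\sigma-d\Big(\frac1p-\frac1\pi\Big)_+.$$
Throughout we assume
$$1\le p,q,\pi\le\infty,\quad \frac dp\le s<r\ \ (q=1\text{ if }s=d/p),\quad \sigma\ge0,\quad\gamma>0,\quad m>1. \tag{1.2}$$
Then $m^*\ge3$, and (1.2) also holds with $(0,m)$ in place of $(\sigma,\pi)$. The condition $m>1$ excludes only the $L_1$ loss, which is dominated by the $L_2$ loss and has the same rate.

*Rates.* The *regular zone* is $m<m^*$, the *sparse zone* is $m>m^*$, and the *boundary* is $m=m^*$, which includes $p=\pi=\infty$. Set
$$a_1=\frac{s-\sigma}{s+d/2},\qquad a_2=\frac{s-\sigma-d/p+d/\pi}{s+d/2-d/p},\qquad \lambda=\begin{cases}N^{-1/2},&m<m^*,\\ (N^{-1}\ln N)^{1/2},&m\ge m^*.\end{cases}$$
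Since $(1-a_2)(1-2/m^*)=(1-a_1)(1-2/m)$, we have $a_1<a_2$ in the regular zone, $a_1>a_2$ in the sparse zone, and equality on the boundary. Let $\bar q=q$ if $s>d/p$, and $\bar q=\infty$ if $s=d/p$. Define
$$R_N(\sigma,\pi)=\lambda^{\min\{a_1,a_2\}}(\ln N)^b,$$
where $b=(1-p/\bar q)_+/\pi$ if $m=m^*<\infty$, and $b=0$ otherwise. Comparing exponents gives
$$R_N(\sigma,\pi)=\lambda^{1-\beta}R_N(0,m)^\beta,\qquad R_N(0,m)\ge\lambda. \tag{1.3}$$
Off the boundary, $R_N$ is the classical minimax rate of the standard nonparametric models. On the boundary it is that rate up to a power of $\ln N$ (see [DJKP], [DJ]). Our proofs do not use these facts.

*Constants.* Positive constants $c,C$ may depend on $d,r,\Phi,z,\nu,L$, on the constant $C_\mu$ below, and on the exponents in the statement at hand. They do not depend on $N$, $J$, $g$ or $h$.

## 2 Multilevel quadrature estimators

**Definition 2.1.** A *rule* is a probability measure $\mu$ on $(0,1)^d$ such that $\sup_I|P|\le C_\mu\|P\|_{L_2(\mu)}$ for all $P\in\mathcal P$. For $J\ge0$, the composite rule $\mu_J$ places a rescaled copy of $\mu$, of mass $2^{-Jd}$, in each cube of $\mathcal D_J$. We write $\|u\|_{n,J}=\|u\|_{L_n(\mu_J)}$.

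**Example 2.1.** (A) Lebesgue measure, that is, exact integration.

(B) The product Gauss formula with $r^d$ nodes.

(C) The *shifted rule*, with equal weights at $(k+\xi)/r$, $k\in\{0,\dots,r-1\}^d$. Here $\xi$ is uniform on $(0,1)^d$ and independent of the data. By Lagrange interpolation, $C_\mu$ can be taken independent of $\xi$.

**Definition 2.2.** For $g\in L_1(\mu_J)$, the function $Tg=T_{N,J}\,g$ is obtained in three steps.

*Step 1: local fits.* For $Q\in\mathcal D_j$, $0\le j\le J$, let $\Pi_Qg\in\mathcal P$ be the least-squares fit to $g$ in $L_2(Q^*,\mu_J)$. Take a number $\theta_Q$, measurably in the data, with
$$0\le\theta_Q-\sup_{Q^*}\max\{v-\Pi_Qg,\ \Pi_Qg-w,\ 0\}\le N^{-1/2}, \tag{2.1}$$
and put
$$P_Q=z+\frac{\nu}{\nu+\theta_Q}(\Pi_Qg-z). \tag{2.2}$$

*Step 2: selection.* Let $1\le j\le J$. Call $Q'\in\mathcal D_{j-1}$ a *predecessor* of $Q\in\mathcal D_j$ if $Q^*$ and $Q'^*$ have common interior points. Let
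$$\Delta_Q=\max_{Q'}|P_Q-P_{Q'}|_j(x_Q),\qquad \tau_j=N^{-1/2}2^{jd/2},$$
where the maximum is over the predecessors. Order $\mathcal D_j$ by decreasing $\Delta_Q$, breaking ties in a fixed way, and let $k_Q$ be the rank of $Q$. The selected cubes are
$$\mathcal A_j=\Big\{Q\in\mathcal D_j:\ \Delta_Q>\tau_j\sqrt{\min\{\ln(e2^{jd}/k_Q),\ \ln N\}}\Big\}. \tag{2.3}$$

*Step 3: updating.* Put $f_0=P_I$ and
$$f_j=\chi_jf_{j-1}+\sum_{Q\in\mathcal A_j}\varphi_QP_Q,\qquad \chi_j=1-\sum_{Q\in\mathcal A_j}\varphi_Q,\qquad Tg=f_J. \tag{2.4}$$

We denote by $T^u$ the variant that uses the universal threshold $\tau_j\sqrt{\ln N}$ in (2.3).

**Remark 2.1.** Wavelet thresholding adds a significant detail to the current approximation, and the sum may violate the bounds. In (2.4), a significant fit overwrites the current approximation through a convex combination.

## 3 Main results

We first recall the result to be improved, in the case $r_0=1$ singled out by its authors. Here $r_0$ is a lower bound for $s-(1/p-1/\pi)_+$.

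**Theorem 3.A** ([DMP], Theorems 3.2–3.4 and Corollary 4.3). *Let $d=1$, $h\ge0$, and let $\hat h$ be the estimator of [DJ] or [LMS]. Convolve $\max\{\hat h,0\}$ with a smooth nonnegative kernel of bandwidth $\varepsilon_N\asymp N^{-r/(2r+1)}$, and discretize the integral with mesh $\delta_N\varepsilon_N$. The $L_\pi$ rates of $\hat h$ are retained for $\delta_N\asymp N^{-2r/(2r+1)}$. Once the sign changes and jumps of $\hat h$ have been located, $\delta_N\asymp N^{-2/(2r+1)}$ suffices for large enough $s$.*

Our first theorem describes the shape and size of $Tg$.

**Theorem 3.1.** *For every $g$ we have $Tg\in C^\infty(I)$ and $v\le Tg\le w$. For every $h\in\mathcal B$,*
$$\sum_{j=1}^J\#\mathcal A_j\le C\big(N^{d/(2s+d)}+N\|g-h\|_{2,J}^2\big). \tag{3.1}$$

Thus an input with the optimal mean squared error is represented, on average, by $O(N^{d/(2s+d)})$ polynomials, although $s$ is unknown. The next theorem is the main result. It is deterministic.

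**Theorem 3.2.** *Under (1.1) and (1.2), for all $N$, $J$, $g$ and all $h\in\mathcal B$,*
$$\|Tg-h\|_{W^\sigma_\pi}\le C\Lambda\,R_N(\sigma,\pi)\left(1+\frac{\|g-h\|_{m,J}}{R_N(0,m)}\right)^{\beta}+C\,2^{-J\gamma}, \tag{3.2}$$
*with $\Lambda=(\ln N)^{\sigma/d}$. One may take $\Lambda=1$ in each of the following cases:*

*(i) $\sigma=0$;*

*(ii) $m<m^*$;*

*(iii) $m>m^*$ and $\|g-h\|_{2,J}\le N^{-\eta}R_N(0,m)$ for a fixed $\eta>0$, on which $C$ then depends;*

*(iv) $m\ge m^*$ and $T$ is replaced by $T^u$.*

*If $2^{Jd}\ge N$, the last term of (3.2) can be omitted.*

The side condition in (iii) holds with high probability for any input that is nearly optimal in $L_2$. This gives the statistical form of the result.

**Theorem 3.3.** *Let $2^{Jd}\ge N$ and $0<t<\infty$. Let $\hat h$ be any estimator such that*
$$E\|\hat h-h\|_{m,J}^t=O\big(R_N(0,m)^t\big) \tag{3.3}$$
*uniformly over a subset of $\mathcal B$. Then, uniformly over that subset,*
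$$E\|T\hat h-h\|_{W^\sigma_\pi}^\rho=O\big(R_N(\sigma,\pi)^\rho\big) \tag{3.4}$$
*in the following cases:*

*(a) $\sigma=0$ or $m<m^*$, and $\rho=t/\beta$;*

*(b) $m>m^*$, $0<\rho<t/\beta$, and $E\|\hat h-h\|_{2,J}\le N^{-s/(2s+d)+o(1)}$ uniformly.*

*For $m\ge m^*$ and $\rho=t/\beta$, (3.4) holds for $T^u$, and it holds for $T$ with the extra factor $(\ln N)^{\rho\sigma/d}$.*

**Remark 3.1.** The operator $T$ does not involve $s,p,q,L,\sigma,\pi$. So if $\hat h$ is adaptive over a family of balls and Lebesgue losses, the single estimator $T\hat h$ satisfies the above conclusions for all those balls and the corresponding Sobolev losses.

The last theorem shows that the discretization term, the exponent $m$ and the factor $\Lambda$ in (3.2) cannot be improved by another procedure. Part (a) is the standard bound for recovery from point values (cf. [NT]).

**Theorem 3.4.** *Let $L>|z|$.*

*(a) If a map $\mathcal S$ uses only the values of its argument at $M\ge1$ given points, then $\sup_{h\in\mathcal B}\|\mathcal Sh-h\|_{W^\sigma_\pi}\ge cM^{-\gamma/d}$.*

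*(b) Let $m=m^*<\infty$ and $1<m'\le\infty$, $m'\ne m$. There is $\eta>0$ such that, for arbitrary maps $\mathcal S_N$ and all large $N$, some $g,h\in\mathcal B$ satisfy*
$$\|g-h\|_{m'}\le R_N(0,m'),\qquad \|\mathcal S_Ng-h\|_{W^\sigma_\pi}\ge N^\eta R_N(\sigma,\pi).$$

*(c) Let $\sigma>0$ and $m\ge m^*$. Suppose that the maps $\mathcal S_N$ satisfy*
$$\sup_{h\in\mathcal B^{s'}_{\infty\infty}(L)}\|\mathcal S_Nh-h\|_2=O\big(N^{-s'/(2s'+d)}\big)\quad\text{locally uniformly in }s'\in(0,r), \tag{3.5}$$
*as $T$ does when $2^{Jd}\ge N$. Then for $h\equiv z$ and all large $N$ there is a smooth $g$ with*
$$\|g-h\|_\infty\le R_N(0,m),\qquad \|\mathcal S_Ng-h\|_{W^\sigma_\pi}\ge c(\ln N)^{\sigma/d}R_N(\sigma,\pi).$$
*Here $c$ may depend on the constants in (3.5).*

## 4 Applications

Published risk bounds concern $\|\cdot\|_m$, which equals $\|\cdot\|_{m,J}$ under exact integration. The following proposition transfers them to finite rules.

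**Proposition 4.1.** *(a) For the shifted rule, any estimator $\hat h$ and any finite $0<t\le m$,*
$$E\|\hat h-h\|_{m,J}^t\le E\|\hat h-h\|_m^t.$$

*(b) Let $2^{Jd}\ge N$ and $\|h\|_{B^s_{pq}(\mathbb R^d)}\le L$. Let $\hat h$ lie in the $J$-th space of a multiresolution analysis with a continuous, compactly supported, orthonormal scaling function that reproduces $\mathcal P$. Then, for every rule,*
$$\|\hat h-h\|_{m,J}\le C\big(\|\hat h-h\|_{L_m(\mathbb R^d)}+R_N(0,m)\big).$$

By (b), wavelet estimators of the type in [DJ] need no randomization. We now specialize to the setting of [DMP].

**Corollary 4.1.** *Let $d=1$, $\sigma=0$ and $\gamma\ge r_0>0$. Use the shifted rule with*
$$2^J\ge\min\big\{N,\ N^{r/(r_0(2r+1))}\big\}.$$
*Then, for every estimator $\hat h$, every $h\in\mathcal B$ and every finite $0<\rho\le\pi$,*
$$E\|T\hat h-h\|_\pi^\rho\le C\big(E\|\hat h-h\|_\pi^\rho+R_N(0,\pi)^\rho\big).$$

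**Remark 4.1.** This retains the rates of [DJ] and [LMS] considered in [DMP], Section 4. For $\pi<2$, apply it with $\pi=2$. When $r_0=1$, it needs $O(N^{r/(2r+1)})$ nodes, whereas the two meshes of Theorem 3.A have orders $N^{3r/(2r+1)}$ and $N^{(r+2)/(2r+1)}$ of nodes. As $r_0\to0$, the exponents in [DMP] grow without bound, while ours never exceeds $1$.

**Corollary 4.2.** *Let $m<\infty$ and $m\ne m^*$. Suppose that $E\|\hat h-h\|_n^n=O(R_N(0,n)^n)$ for $n=2$ and $n=m$, uniformly over a subset of $\mathcal B$. With the shifted rule and $2^{Jd}\ge N$, (3.4) holds for all $0<\rho<\pi$, and also for $\rho=\pi$ if $m<m^*$.*

The hypothesis is the type of bound proved in [LMS]. As noted in [DMP], Remark 7.1, that estimator may have jumps, which rule out such bounds for its own derivatives. After $T$ is applied, its derivatives converge at the minimax rates.

**Example 4.1.** Let $d=1$, $v=0$, $w=\infty$ and $2<s<r$. Take a smooth $h\ge0$ equal to $(x-\frac12)^2$ near $\frac12$, and let $g=h-\zeta$ with $\zeta=N^{-s/(2s+1)}$. The error of $g$ is within the minimax rate in every Lebesgue norm. Since $\varepsilon_N=o(\sqrt\zeta)$, every construction in Theorem 3.A, applied to $g$, vanishes near $\frac12$ for large $N$. Its second derivative is therefore in error by $2$ at that point. In contrast, (3.2) with $p=\pi=\infty$ and $2^J\ge N$ gives $\|Tg-h\|_{W^2_\infty}\le N^{-(s-2)/(2s+1)+o(1)}$.

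## 5 Numerical methods

Take rule (B) or (C), and the least $J$ with $2^{Jd}\ge N$. The input is then evaluated at $r^d2^{Jd}=O(N)$ nodes.

The moments $\int_Qgx^\alpha\,d\mu_J$ and the Gram matrices are additive over cubes. One pass from fine to coarse levels therefore gives all the $\Pi_Qg$ in $O(N)$ operations. The ranks cost $O(N\ln N)$ comparisons. A value of $Tg$, or of a derivative of fixed order, is obtained from (2.4) in $O(\ln N)$ operations.

There remain the $O(N)$ suprema in (2.1). They require no further values of the input, and accuracy $N^{-1/2}$ suffices. For constant bounds, each is found from the extrema of a polynomial of fixed degree on a box. For variable bounds, their cost depends on how $v$ and $w$ are given.

## 6 Proofs

Fix $h\in\mathcal B$. By (1.2) and the Besov embedding theorem, $\|h\|_\infty\le C$. We often use equivalence of norms on $\mathcal P$: if $Q\in\mathcal D_j$ is within distance $C2^{-j}$ of $x$, then
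$$|P|_j(x)\asymp\sup_Q|P|\asymp2^{jd/p}\|P\|_{L_p(Q)}.$$

Put $E_Q=\inf_{P\in\mathcal P}\sup_{Q^*}|h-P|$. With $\mathcal D_{-1}=\emptyset$, let
$$E_j(x)=\max\{E_Q:\ Q\in\mathcal D_j\cup\mathcal D_{j-1},\ \operatorname{dist}(x,Q)\le5\cdot2^{-j}\},$$
$$t_j=\lambda2^{jd/2},\qquad G_\sigma=\sum_{j\ge0}2^{j\sigma}\min\{E_j,t_j\}.$$

**Lemma 6.1.** *There is a sequence $(c_j)$ with $\|(c_j)\|_{\ell_{\bar q}}\le C$ such that*
$$\|E_j\|_p\le c_j2^{-js},\qquad 2^{j\sigma}\|E_j\|_\pi\le C2^{-j\gamma}. \tag{6.1}$$
*Moreover, $\|G_\sigma\|_\pi\le CR_N(\sigma,\pi)$ and $\|G_0\|_m\le CR_N(0,m)$.*

*Proof.* Whitney's inequality in its summed form (see [DP]) gives polynomials $P^0_Q\in\mathcal P$ whose errors $e_Q=\|h-P_Q^0\|_{L_p(Q^*)}$ satisfy
$$\|(e_Q)_{Q\in\mathcal D_i}\|_{\ell_p}\le C\omega_r(h;2^{-i})_p.$$
Let $Q\in\mathcal D_j$ and $x\in Q^*$. Choose nested cubes $Q_i\in\mathcal D_i$, $i\ge j$, with $x\in Q_i\subset Q^*$. Then $P^0_{Q_i}(x)\to h(x)$, because $h$ is continuous and $2^{id/p}e_{Q_i}\to0$. Telescoping gives
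$$E_Q\le C\sum_{i\ge j}2^{id/p}\max\{e_{Q'}:Q'\in\mathcal D_i,\ Q'\subset Q^*\}.$$
Hence
$$\|(E_Q)_{Q\in\mathcal D_j}\|_{\ell_p}\le C2^{-j(s-d/p)}\sum_{i\ge j}2^{-(i-j)(s-d/p)}\,2^{is}\omega_r(h;2^{-i})_p.$$
As a sequence in $j$, the last sum is bounded in $\ell_{\bar q}$. This follows from Young's inequality if $s>d/p$, and from $q=1$ otherwise. We obtain the first bound in (6.1), and also $\|E_j\|_\infty\le C2^{-j(s-d/p)}$. Hölder's inequality gives the second bound.

Suppose $m\ne m^*$, and put $p'=\min\{p,\pi\}<\infty$. The $L_\pi$ norm of the $j$-th term of $G_\sigma$ is at most $C$ times each of
$$2^{j\sigma}t_j,\qquad 2^{j\sigma}t_j^{1-p'/\pi}2^{-jsp'/\pi},\qquad 2^{-j\gamma}.$$
The first sequence increases geometrically and the third decreases geometrically. The second is geometric with exponent $\sigma+d/2-(s+d/2)p'/\pi$, which is negative for $m<m^*$ and positive for $m>m^*$.

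For $m<m^*$, use the first bound while $2^{j(s+d/2)}\le1/\lambda$, and the second afterwards. The sum is $O(\lambda^{a_1})$. For $m>m^*$ we have $p'=p$. Use the second bound while $2^{j(s+d/2-d/p)}\le1/\lambda$, and the third afterwards. The sum is $O(\lambda^{a_2})$.

Suppose $m=m^*$. By (6.1), the levels $j>j_1=\lceil\gamma^{-1}\log_2N\rceil$ contribute $O(1/N)$. With $\Psi=\max_{j\le j_1}2^{js}E_j$, the other levels contribute pointwise at most
$$\sum_{j\in\mathbb Z}2^{j\sigma}\min\{\Psi2^{-js},\lambda2^{jd/2}\}\le C\lambda^{a_1}\Psi^{1-a_1}.$$
If $p=\infty$, then $\Psi\le C$. Otherwise $(1-a_1)\pi=p$ and $\|\Psi\|_p^p\le\sum_{j\le j_1}c_j^p\le C(\ln N)^{(1-p/\bar q)_+}$.

This proves the bound for $G_\sigma$. The pair $(0,m)$ has the same $\lambda$, so the bound for $G_0$ is a special case. □

**Lemma 6.2.** *If the functions $U_j$ are smooth and $|U_j|_j\le\Gamma_j$ on $I$, then*
$$\Big\|\sum_jU_j\Big\|_{W^\sigma_\pi}\le C\Big\|\sum_j2^{j\sigma}\Gamma_j\Big\|_\pi.$$

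*Proof.* For integer $\sigma$, differentiate term by term. Otherwise use $\omega_r(U_j;2^{-i})_\pi\le C\min\{1,2^{(j-i)r}\}\|\Gamma_j\|_\pi$. As $0<\sigma<r$, Young's inequality bounds the left side by $C\|(2^{j\sigma}\|\Gamma_j\|_\pi)_j\|_{\ell_\pi}$. This is at most the right side, since $\ell_1\subset\ell_\pi$. □

**Local estimates.** Let $\Theta$ equal $2^{Jd}\int_Q|g-h|\,d\mu_J$ on each $Q\in\mathcal D_J$, and zero outside $I$. Let $\mathcal M$ be $N^{-1/2}$ plus the Hardy–Littlewood maximal function of $\Theta$. By Jensen's inequality and the maximal theorem,
$$\|\mathcal M\|_n\le N^{-1/2}+C_n\|g-h\|_{n,J},\qquad1<n\le\infty. \tag{6.2}$$

Let $Q\in\mathcal D_j$, $j\le J$. Apply Definition 2.1 in each cube of $\mathcal D_J$ contained in $Q^*$. This gives
$$\sup_{Q^*}|\Pi_Qu|^2\le C2^{jd}\int_{Q^*}|\Pi_Qu|^2d\mu_J=C2^{jd}\int_{Q^*}u\,\Pi_Qu\,d\mu_J,$$
and therefore
$$\sup_{Q^*}|\Pi_Qu|\le C2^{jd}\int_{Q^*}|u|\,d\mu_J. \tag{6.3}$$

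For $j\le J$, define $\bar\theta_Q$ and $\bar P_Q$ by Step 1 with input $h$ and the exact supremum in (2.1). For $j>J$, let $\bar P_Q$ attain $E_Q$. Since $\Pi_Q$ reproduces $\mathcal P$ and $v\le h\le w$, (6.3) gives
$$\bar\theta_Q\le\sup_{Q^*}|\Pi_Qh-h|\le CE_Q,\qquad \sup_{Q^*}|\Pi_Qh-z|\le C.$$
Also $|\theta_Q-\bar\theta_Q|\le\sup_{Q^*}|\Pi_Q(g-h)|+N^{-1/2}$, and
$$P_Q-\bar P_Q=\frac{\nu}{\nu+\theta_Q}\Pi_Q(g-h)+\Big(\frac\nu{\nu+\theta_Q}-\frac\nu{\nu+\bar\theta_Q}\Big)(\Pi_Qh-z).$$
Consequently
$$\sup_{Q^*}|\bar P_Q-h|\le CE_Q,\qquad\sup_{Q^*}|P_Q-\bar P_Q|\le C\mathcal M(x). \tag{6.4}$$
The first bound holds at all levels. The second holds for $j\le J$ and $\operatorname{dist}(x,Q)\le5\cdot2^{-j}$.

Define $\bar\Delta_Q$ from the $\bar P_Q$ as in Step 2, and let $x\in Q^*$. Every predecessor $Q'$ is within distance $5\cdot2^{-j}$ of $x$, and $Q^*\cap Q'^*$ contains a cube of $\mathcal D_j$. So (6.4) gives, for some $C_0\ge1$,
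$$\bar\Delta_Q\le CE_j(x),\qquad|\Delta_Q-\bar\Delta_Q|\le C\mathcal M(x),\qquad\Delta_Q\le C_0\big(E_j(x)+\mathcal M(x)\big). \tag{6.5}$$

Let $H_j=\sum_{Q\in\mathcal D_j}\varphi_Q\bar P_Q$. Then $H_j\to h$ uniformly. In the identity
$$H_j-H_{j-1}=\sum_{Q\in\mathcal D_j}\sum_{Q'\in\mathcal D_{j-1}}\varphi_Q\varphi_{Q'}(\bar P_Q-\bar P_{Q'})$$
only predecessors contribute, and boundedly many terms are nonzero near each point. Hence, by (6.5), Lemma 6.2 and (6.1),
$$|H_j-H_{j-1}|_j\le CE_j,\qquad\|H_J-h\|_{W^\sigma_\pi}\le C2^{-J\gamma}. \tag{6.6}$$

It remains to study $u_j=f_j-H_j$. With the convention $\max\emptyset=0$, put
$$\kappa_j(x)=\max\{\Delta_Q:Q\in\mathcal D_j\setminus\mathcal A_j,\ x\in Q^*\},\qquad Z_j=\sum_{i=1}^j\kappa_i,$$
$$V_j=\min\{E_j,Z_j\},\qquad Y=\mathcal M+G_0+\sum_{j=1}^JV_j.$$

**Lemma 6.3.** *For any choice of the sets $\mathcal A_j$, we have $|u_j|_j\le CY$ on $I$ for $0\le j\le J$.*

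*Proof.* By (2.4),
$$u_j=\chi_ju_{j-1}+\sum_{Q\in\mathcal A_j}\varphi_Q(P_Q-\bar P_Q)+F_j,\qquad F_j=\sum_{Q\in\mathcal D_j\setminus\mathcal A_j}\varphi_Q(H_{j-1}-\bar P_Q). \tag{6.7}$$
Expanding $H_{j-1}$ as above and using the first two bounds in (6.5), we get
$$|F_j|_j\le C\min\{E_j,\kappa_j+\mathcal M\}\le C(V_j+\mathcal M). \tag{6.8}$$
Fix $x$. All quantities below are evaluated at $x$.

We first bound the values $u_j(x)$. Let $S_j=\sum_{Q\in\mathcal D_j}\varphi_QP_Q$. Then $f_0=S_0$ and
$$f_j-S_j=\chi_j(f_{j-1}-S_{j-1})+\sum_{Q\in\mathcal D_j\setminus\mathcal A_j}\varphi_Q(S_{j-1}-P_Q).$$
The last sum is at most $C\kappa_j$ in absolute value, and $0\le\chi_j\le1$. Thus $|f_j-S_j|\le CZ_j$, and (6.4) gives $|u_j|\le C(Z_j+\mathcal M)$. In particular, $|u_j|\le C\mathcal M$ as long as $Z_j\le\mathcal M$, which includes $j=0$.

At every later level, $\kappa_j+\mathcal M\le2Z_j$, so (6.8) gives $|F_j|\le CV_j$. The first two terms of (6.7) form a convex combination. Hence at these levels
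$$|u_j|\le\max\{|u_{j-1}|,C\mathcal M\}+CV_j.$$
It follows that $|u_j|\le C(\mathcal M+\sum_iV_i)\le CY$ for all $j\le J$.

For the derivatives, put $y_{j,k}=\max_{|\alpha|=k}|D^\alpha u_j(x)|$. By (6.4), $y_{0,k}\le CY$. For $1\le k\le r$, Leibniz' rule in (6.7), together with (6.4) and (6.8), gives
$$y_{j,k}\le y_{j-1,k}+C\sum_{l<k}2^{j(k-l)}y_{j-1,l}+C2^{jk}Y.$$
The coefficient of $y_{j-1,k}$ is $1$ because $0\le\chi_j\le1$. Suppose that $y_{j,l}\le C2^{jl}Y$ for all $j$ and all $l<k$. Then $y_{j,k}\le y_{j-1,k}+C2^{jk}Y$, and summing the geometric series gives $y_{j,k}\le C2^{jk}Y$. Induction on $k$ completes the proof. □

**Lemma 6.4.** *Put $D=R_N(0,m)+\|g-h\|_{m,J}$. Then $\|Y\|_m\le CD$ for $T$, and also for $T^u$ if $m\ge m^*$.*

*Proof.* By (6.2) and Lemma 6.1, only $\sum_jV_j$ needs attention. For both operators, $Z_j\le C\tau_j\sqrt{\ln N}$. If $m\ge m^*$, this says $Z_j\le Ct_j$, and so $\sum_jV_j\le CG_0$.

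Let $m<m^*$. For each finite $n\ge1$, (2.3) gives
$$\|\kappa_j\|_n^n\le3^d2^{-jd}\tau_j^n\sum_{k=1}^{2^{jd}}\ln^{n/2}\frac{e2^{jd}}k\le3^d\tau_j^n\int_0^1\ln^{n/2}\frac ey\,dy.$$
Thus $\|Z_j\|_n\le C_n\tau_j$ for every finite $n>0$. In particular, $\|V_j\|_m\le C\tau_j$.

Since $m<m^*$, we can choose $\vartheta$ with $d/(2s+d)<\vartheta<\min\{1,p/m\}$. Define $n<\infty$ by $1/m=\vartheta/p+(1-\vartheta)/n$. Hölder's inequality gives
$$\|V_j\|_m\le\|E_j\|_p^\vartheta\|Z_j\|_n^{1-\vartheta}\le C2^{-js\vartheta}\tau_j^{1-\vartheta},$$
and the right side decreases geometrically in $j$. Use the bound $C\tau_j$ for $2^j\le N^{1/(2s+d)}$, and the last bound afterwards. The sum is at most $CN^{-s/(2s+d)}=CR_N(0,m)$. □

**Proof of Theorem 3.1.** Smoothness is clear from (2.4). At points of $Q^*$ where $v$ is finite, (1.1) and (2.1) give
$$P_Q=\frac{\nu\,\Pi_Qg+\theta_Qz}{\nu+\theta_Q}\ge\frac{\nu(v-\theta_Q)+\theta_Q(v+\nu)}{\nu+\theta_Q}=v.$$
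Likewise $P_Q\le w$ on $Q^*$. The convex combinations (2.4) inherit both inequalities.

A selected cube has $\Delta_Q>\tau_j$. By (6.5),
$$\#\mathcal A_j\le2^{jd}\big|\{2C_0E_j>\tau_j\}\big|+2^{jd}\big|\{2C_0\mathcal M>\tau_j\}\big|.$$
The second terms sum to at most
$$\int_I\sum_j2^{jd}\,\mathbf 1\{2^{jd}<4C_0^2N\mathcal M^2\}\,dx\le CN\|\mathcal M\|_2^2,$$
and (6.2) applies. With $p_0=\min\{p,2\}$, Markov's inequality bounds the first term by $C2^{jd}\min\{1,(2^{-js}/\tau_j)^{p_0}\}$. Since $p_0(s+d/2)>d$, these terms sum to $O(N^{d/(2s+d)})$. □

**Proof of Theorem 3.2.** By (6.6), it suffices to bound $u_J$. For $\sigma=0$ we have $m=\pi$, and Lemmas 6.3 and 6.4 give $\|u_J\|_\pi\le CD$. This proves (i).

Let $\sigma>0$. Suppose that $0<\lambda'\le\lambda$ and $0\le j_0\le J$ satisfy
$$\lambda'2^{j_0d/2}\le CD,\qquad\Delta_Q>\lambda'2^{jd/2}\ \text{ for all }Q\in\mathcal A_j,\ j>j_0. \tag{6.9}$$
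We claim that, for $j_0<j\le J$,
$$|u_j-u_{j-1}|_j\le CY\,\mathbf 1\{\lambda'2^{jd/2}\le C_0Y\}+C\min\{E_j,t_j\}. \tag{6.10}$$
Where the indicator equals $1$, this follows from Lemma 6.3.

At any other point $x$ we have $\min\{E_j,t_j\}\le G_0\le Y<t_j$. Hence $E_j=\min\{E_j,t_j\}$ and $E_j+\mathcal M\le Y$ at $x$. By (6.5) and (6.9), no cube $Q\in\mathcal D_j$ with $x\in Q^*$ is selected. So $f_j=f_{j-1}$ near $x$, and (6.10) follows from (6.6).

Apply Lemma 6.2 to $u_J=u_{j_0}+\sum_{j>j_0}(u_j-u_{j-1})$. Since $\sigma>0$,
$$\sum_j2^{j\sigma}\,\mathbf 1\{\lambda'2^{jd/2}\le C_0Y\}\le C(Y/\lambda')^{\beta-1}.$$
As $\|Y^\beta\|_\pi=\|Y\|_m^\beta$, we obtain
$$\|u_J\|_{W^\sigma_\pi}\le C\big(2^{j_0\sigma}\|Y\|_m+(\lambda')^{1-\beta}\|Y\|_m^\beta+\|G_\sigma\|_\pi\big).$$
By (6.9), $2^{j_0\sigma}\le C(D/\lambda')^{\beta-1}$. Lemmas 6.1 and 6.4 and the identity (1.3) now give
$$\|u_J\|_{W^\sigma_\pi}\le C\Big(\frac\lambda{\lambda'}\Big)^{2\sigma/d}R_N(\sigma,\pi)\Big(\frac D{R_N(0,m)}\Big)^\beta. \tag{6.11}$$

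For $T$, (6.9) always holds with $j_0=0$ and $\lambda'=N^{-1/2}$. This proves the general bound and (ii). For $T^u$ and $m\ge m^*$, it holds with $j_0=0$ and $\lambda'=\lambda$, which proves (iv).

In case (iii), $a_2<a_1$ for the pair $(0,m)$. So there is $\eta_0>0$ with
$$N^{-s/(2s+d)}\le N^{-\eta_0}R_N(0,m). \tag{6.12}$$
Put $\epsilon=\frac12\min\{\eta,\eta_0,1\}$ and $\lambda'=\sqrt\epsilon\,\lambda$. Suppose that some $Q\in\mathcal A_j$ has
$$\Delta_Q\le\lambda'2^{jd/2}=\tau_j\sqrt{\epsilon\ln N}.$$
Then (2.3) forces $k_Q>2^{jd}N^{-\epsilon}$. So the cubes of $\mathcal D_j$ whose $\Delta$ exceeds $\tau_j$ have total volume at least $N^{-\epsilon}$. Integrating (6.5) over them and using (6.1) and (6.2), we find
$$N^{-\epsilon}\tau_j\le C\big(2^{-js}+N^{-1/2}+\|g-h\|_{2,J}\big).$$
For every $j$, at least one of $\tau_j$ and $2^{-js}$ is at most $N^{-s/(2s+d)}$. In either case,
$$\tau_j\le CN^\epsilon\big(N^{-s/(2s+d)}+\|g-h\|_{2,J}\big)\le CN^{-\epsilon}R_N(0,m),$$
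and therefore $\lambda'2^{jd/2}\le CD$. Let $j_0$ be the last level containing such a cube, or $0$ if there is none. Then (6.9) holds, and (6.11) proves (iii).

Finally, $\min\{a_1,a_2\}\le2\gamma/d$: use $a_1$ if $\pi\le p$, and use $a_2$ and $s\ge d/p$ if $\pi>p$. Thus $2^{Jd}\ge N$ implies $2^{-J\gamma}\le R_N(\sigma,\pi)$. □

**Proof of Theorem 3.3.** Put $X=\|\hat h-h\|_{m,J}/R_N(0,m)$, so that $E(1+X)^t=O(1)$. Every assertion except (b) follows by raising (3.2) to the power $t/\beta$ and taking expectations.

For (b), take $\eta=\eta_0/2$ with $\eta_0$ from (6.12). Let $\Omega$ be the event that the side condition in (iii) fails. By Markov's inequality, $\Pr(\Omega)\le N^{-\eta+o(1)}$. Off $\Omega$ we have $\Lambda=1$. By Hölder's inequality, the contribution of $\Omega$ to the risk, divided by $R_N(\sigma,\pi)^\rho$, is
$$O\big((\ln N)^{\rho\sigma/d}\Pr(\Omega)^{1-\beta\rho/t}\big)=o(1).\qquad□$$

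**Proof of Theorem 3.4.** Fix a smooth function $\phi$ with compact support in $(0,1)^d$ and $\|\phi\|_\infty=1$. Let $\psi$ be the sum of its rescaled copies in some cubes of $\mathcal D_j$ of total volume $y\ge2^{-jd}$. For $1\le n\le\infty$, scaling gives
$$\omega_r(\psi;\delta)_n\le C\min\{1,2^j\delta\}^ry^{1/n},\qquad\omega_r(\psi;2^{-j})_n\ge c\,y^{1/n}.$$
Hence $\|\psi\|_{B^s_{pq}}\le C2^{js}y^{1/p}$ and $\|\psi\|_{W^\sigma_\pi}\asymp2^{j\sigma}y^{1/\pi}$; for integer $\sigma$ the latter follows by direct differentiation. Since $2^{-js}y^{-1/p}\le1$, for a small $c_1>0$ both $z$ and
$$h_1=z+c_12^{-js}y^{-1/p}\psi$$
belong to $\mathcal B$. For $p=q=\infty$, $c_1$ can be chosen independently of $s$.

(a) Take the least $j$ with $2^{jd}\ge2M$. At least half the cubes of $\mathcal D_j$ have no node in their interior. Use all of these if $\pi\le p$, and one of them otherwise. Then $\mathcal Sh_1=\mathcal Sz$, while $\|h_1-z\|_{W^\sigma_\pi}\ge c2^{-j\gamma}$. The triangle inequality gives the claim.

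(b) Let $\zeta=N^{-1/2+\epsilon}$ with $0<\epsilon<\frac12$. Consider the two choices
$$y=1,\quad 2^{-j(s+d/2)}\asymp\zeta;\qquad\qquad y=2^{-jd},\quad 2^{-j(s+d/2-d/p)}\asymp\zeta.$$
In any loss, the norm of $h_1-z$ has order $\zeta^{a_1}$ for the first choice and $\zeta^{a_2}$ for the second, with $a_1,a_2$ computed for that loss.

For the pair $(0,m')$ the two exponents differ, since $m'\ne m^*$. Take the choice with the larger exponent. For small $\epsilon$ and large $N$ we then have $\|h_1-z\|_{m'}\le R_N(0,m')$. For the pair $(\sigma,\pi)$ the exponents coincide, so $\|h_1-z\|_{W^\sigma_\pi}\ge cN^{\epsilon a_1}N^{-a_1/2}$. Let $g=z$. One of $h=z$ and $h=h_1$ satisfies the assertion with $\eta=\epsilon a_1/2$.

(c) For $T$, (3.5) is Theorem 3.2(i) with $g=h$, $p=q=\infty$ and $\pi=2$. Its constants depend on the smoothness only through geometric series and the choice of $\vartheta$, so they are locally uniform.

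Put $A=R_N(0,m)=N^{-a/2+o(1)}$, where $0<a\le s/(s+d/2)$. For a large constant $K$, define $j$ and $s'$ by
$$K\tau_j\le A<2^{d/2}K\tau_j,\qquad c_12^{-js'}=A,$$
where $c_1$ is the constant for $p=q=\infty$. As $N\to\infty$, $s'$ tends to $da/(2-2a)\in(0,s]$, a limit independent of $K$. With $y=1$, the function $g=z+A\psi$ lies in $\mathcal B^{s'}_{\infty\infty}(L)$, and $\|g-z\|_\infty=A$.

Since $N^{-1/2}\le(c_1/K)2^{-j(s'+d/2)}$, (3.5) gives, for large $N$,
$$\|\mathcal S_Ng-g\|_2\le CK^{-s'/(s'+d/2)}A,$$
with $C$ independent of $K$. Fix $K$ so large that
$$\omega_r(\mathcal S_Ng-z;2^{-j})_1\ge A\,\omega_r(\psi;2^{-j})_1-2^r\|\mathcal S_Ng-g\|_1\ge cA.$$
Because $\omega_r(u;\delta)_1\le C\delta^\sigma\|u\|_{W^\sigma_\pi}$, it follows that
$$\|\mathcal S_Ng-z\|_{W^\sigma_\pi}\ge cA2^{j\sigma}\ge cN^{\sigma/d}A^\beta=c(\ln N)^{\sigma/d}R_N(\sigma,\pi).$$
The last equality is (1.3). □

**Proof of Proposition 4.1.** (a) For $m<\infty$, the average of $\|u\|_{m,J}^m$ over $\xi$ is $\|u\|_m^m$. Apply Jensen's inequality conditionally on the data. For $m=\infty$, $\|u\|_{\infty,J}\le\|u\|_\infty$ for almost every $\xi$.

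(b) Let $\mathcal K$ be the orthogonal projector onto the $J$-th space. Its kernel is bounded by $C2^{Jd}$ and vanishes at distance greater than $C2^{-J}$ from the diagonal. Write $\hat h-h=\mathcal K(\hat h-h)+(\mathcal Kh-h)$. For $Q\in\mathcal D_J$ and a fixed dilate $\tilde Q$ of $Q$, this gives
$$\sup_Q|\hat h-h|\le C2^{Jd}\int_{\tilde Q}|\hat h-h|\,dx+C\inf_{P\in\mathcal P}\sup_{\tilde Q}|h-P|.$$
Take the $\ell_m$ norm over $Q$ with weights $2^{-Jd}$. The first term contributes at most $C\|\hat h-h\|_{L_m(\mathbb R^d)}$. The proof of (6.1), with $\tilde Q$ in place of $Q^*$, bounds the second by $C2^{-J(s-d(1/p-1/m)_+)}\le CR_N(0,m)$. □

**Proof of Corollary 4.1.** If $2^J\ge N$, the last term of (3.2) can be omitted. Otherwise $2^{-J\gamma}\le2^{-Jr_0}\le N^{-r/(2r+1)}\le R_N(0,\pi)$. Apply Theorem 3.2(i) and Proposition 4.1(a). □

**Proof of Corollary 4.2.** Proposition 4.1(a), used with the exponents $m$ and $2$, verifies the hypotheses of Theorem 3.3 with $t=m$. Then $t/\beta=\pi$. □

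## 7 Concluding remarks

Let $v=0$ and $w=\infty$. If $h$ is a density on $I$, replace $f=T\hat h$ by $f/\int f$ when $\int f\ge\frac12$, and by the constant $1$ otherwise. Since $|1-\int f|\le\|f-h\|_1$ and $\|h\|_{W^\sigma_\pi}\le C$, every loss increases by at most a constant factor. The result is a smooth probability density with the same rates. If $h$ is supported in a known compact subset of $(0,1)^d$, multiplying $T\hat h$ by a smooth cutoff gives a nonnegative, compactly supported estimator on $\mathbb R^d$, as in [DMP].

Some questions remain open. We keep the restriction $s\ge d/p$, which for $d=1$ is that of [DMP], and (1.1) excludes bounds that touch. Unlike [DMP], we give no numerical value for the constant in the risk. Finally, Theorem 3.4(c) concerns the inequality for arbitrary inputs. It does not exclude that, for a particular input, one constrained estimator attains the exact derivative rates both on the boundary and in the regular zone.

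## References

[ABDJ] F. Abramovich, Y. Benjamini, D.L. Donoho, I.M. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. Ann. Statist., 34 (2006), 584–653.

[BS] D. Belomestny, V. Spokoiny. Spatial aggregation of local likelihood estimates with applications to classification. Ann. Statist., 35 (2007), 2287–2311.

[DM1] L. Dechevsky, B. MacGibbon. Asymptotically minimax non-parametric function estimation with positivity constraints I. Les Cahiers du GERAD, G-99-24, 1999.

[DM2] L. Dechevsky, B. MacGibbon. Asymptotically minimax non-parametric function estimation with positivity constraints: the general case of variable order constraints. Les Cahiers du GERAD, G-2009-72, 2009.

[DMP] L. Dechevsky, B. MacGibbon, S. Penev. Numerical methods for asymptotically minimax non-parametric function estimation with positivity constraints I. Preprint, 1998 (whose numbering we follow); see also Les Cahiers du GERAD, G-2000-33.

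[DJ] B. Delyon, A. Juditsky. On minimax wavelet estimators. Appl. Comput. Harmon. Anal., 3 (1996), 215–228.

[DRP] A. De Rossi, E. Perracchione. Positive constrained approximation via RBF-based partition of unity method. arXiv:1701.07260.

[DNPPS] R. DeVore, R.D. Nowak, R. Parhi, G. Petrova, J.W. Siegel. Optimal recovery meets minimax estimation. arXiv:2502.17671.

[DP] R.A. DeVore, V.A. Popov. Interpolation of Besov spaces. Trans. Amer. Math. Soc., 305 (1988), 397–414.

[DJKP] D.L. Donoho, I.M. Johnstone, G. Kerkyacharian, D. Picard. Wavelet shrinkage: asymptopia? J. Roy. Statist. Soc. B, 57 (1995), 301–369.

[E] S. Efromovich. Simultaneous sharp estimation of functions and their derivatives. Ann. Statist., 26 (1998), 273–278.

[GHU] I.K. Glad, N.L. Hjort, N.G. Ushakov. Correction of density estimators that are not densities. Scand. J. Statist., 30 (2003), 415–427.

[H] L.I. Hedberg. On certain convolution inequalities. Proc. Amer. Math. Soc., 36 (1972), 505–510.

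[L] O. Lepski. Some new ideas in nonparametric estimation. arXiv:1603.03934.

[LMS] O.V. Lepski, E. Mammen, V.G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. Ann. Statist., 25 (1997), 929–947.

[LL] Z. Liu, M. Li. On the estimation of derivatives using plug-in kernel ridge regression estimators. J. Mach. Learn. Res., 24(266) (2023), 1–37.

[NT] E. Novak, H. Triebel. Function spaces in Lipschitz domains and optimal rates of convergence for sampling. Constr. Approx., 23 (2006), 325–350.

[Y] Y.G. Yatracos. On the estimation of the derivatives of a function with the derivatives of an estimate. J. Multivariate Anal., 28 (1989), 172–175.

[ZS] X. Zhang, C.-W. Shu. On maximum-principle-satisfying high order schemes for scalar conservation laws. J. Comput. Phys., 229 (2010), 3091–3120.
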